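\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of two stability tests for Hermitian matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noferini and Zhan gave two sufficient conditions for the asymptotic stability of a linear system of order $d$ with Hermitian positive definite coefficients. Their proof invokes two separate theorems on scalar polynomials, one by Katkova and Vishnyakova and one by Kleptsyn. We replace both theorems with a single short argument, based on a bound for alternating sums and on the continuity of roots. The argument shows that in the second condition it is enough to bound sums of three consecutive terms. It also shows that the first condition needs a correction: when $d=5$ and all its inequalities are equalities, solutions are bounded but need not decay. We prove the first condition in every other case, and we recover the theorems of Noferini and Zhan for $d=3,4$, in which certain coefficients may be semidefinite.
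\end{abstract}

\section{Introduction}\label{sec:intro}

Let $d\ge1$, and consider the system
\begin{equation}\label{System}
A_dy^{(d)}(t)+\dots+A_1y'(t)+A_0y(t)=0,\qquad A_k=A_k^*\in\mathbb C^{n\times n},\quad A_d\ne0,
\end{equation}
together with its characteristic matrix polynomial $P(\lambda)=\sum_{k=0}^dA_k\lambda^k$. We call \eqref{System} \emph{asymptotically stable} if each of its $C^d$ solutions on $[0,\infty)$ tends to $0$, and \emph{stable} if each of them is bounded.

Noferini and Zhan \cite{NZ} proposed tests for these properties that cost $O(dn^3)$ operations and do not require the spectrum of $P(\lambda)$. Their result for arbitrary degree, \cite[Theorem 4.2]{NZ}, concerns positive definite coefficients. Write $\lmax(A,B)$ for the largest finite eigenvalue of the pencil $A\lambda-B$, and set
\begin{equation}\label{rho}
\rho_k:=\lmax(A_k,A_{k-1})\,\lmax(A_{k+1},A_{k+2}),\qquad k=1,\dots,d-2.
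\end{equation}
Let $z_0\approx2.1479$ be the positive root of $z^3-z^2-2z-1$. The theorem asserts that \eqref{System} is asymptotically stable if $\rho_k\le1/z_0$ for all $k$, or if $\sum_k\rho_k<1$.

The proof in \cite{NZ} passes to the scalar polynomials $x^*P(\lambda)x$, whose roots form the numerical range of $P(\lambda)$ \cite{LR}. We keep this easy step. The difficulty lies in the two scalar criteria that are quoted next. The first is due to Katkova and Vishnyakova \cite{KV}; its constant $1/z_0\approx0.4656$ appears, rounded down, in earlier work of Lipatov and Sokolov \cite{LS} and of Nie and Xie \cite{NX}. The second was conjectured by Maslennikov \cite{Mas} and proved by Kleptsyn \cite{Kl}; see \cite[Section 1]{AGT} for a statement in English.

In this paper we prove both criteria at once, without appealing to any stability criterion. Our approach is to examine a hypothetical imaginary root. At such a root, the terms of even degree and those of odd degree form two vanishing alternating sums, and in each sum the largest term is at most the sum of its two neighbours. The two resulting inequalities contradict either hypothesis in a few lines. A deformation to a polynomial with negative roots then completes the proof. The ingredients are classical: dominant terms of alternating sums are used in the study of real-rooted polynomials \cite{Hut,Kur}, and the deformation is an instance of the boundary crossing principle \cite{BCK}.

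Our statement differs from \cite[Theorem 4.2]{NZ} in two ways. First, the hypothesis $\sum_k\rho_k<1$ is weakened to a bound on sums of three consecutive $\rho_k$. Second, we exclude the case $d=5$, $\rho_1=\rho_2=\rho_3=1/z_0$. This cannot be avoided, because in that case the assertion of \cite{NZ} is false (Example \ref{ex:five}). We prove that the system is then still stable.

Section \ref{sec:prelim} records the reduction to scalar polynomials, and Section \ref{sec:main} proves the main theorem. Section \ref{sec:low}, which is not needed for that proof, treats the excluded case and the low-degree theorems of \cite{NZ}. We compare with earlier arguments in Section \ref{sec:comp} and conclude in Section \ref{sec:conc}.

\section{Preliminaries}\label{sec:prelim}

The symbols $\succ$ and $\succeq$ denote the strict and the weak Loewner order. A nonzero scalar polynomial is \emph{Hurwitz stable} if all its roots have negative real part. It is \emph{stable} if no root has positive real part and the roots on $\ii\mathbb R$ are simple. For $0\ne x\in\mathbb C^n$ we write
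\begin{equation}\label{px}
p_x(\lambda):=x^*P(\lambda)x=\sum_{k=0}^da_k\lambda^k,\qquad a_k:=x^*A_kx.
\end{equation}
The following two facts are standard, and are also used in \cite{NZ}.

\begin{lemma}\label{lem:ray}
Let $A,B\succeq0$, with $A\ne0$ and $\ker A\subseteq\ker B$. Then $x^*Bx\le\lmax(A,B)\,x^*Ax$ for all $x\in\mathbb C^n$.
\end{lemma}

\begin{proof}
Both matrices vanish on $\ker A$, so we may restrict them to $(\ker A)^\perp$ and assume $A\succ0$. Then $\lmax(A,B)$ is the largest eigenvalue of $A^{-1/2}BA^{-1/2}$, and the claim is Rayleigh's principle.
\end{proof}

\begin{lemma}\label{lem:red}
If $p_x(\lambda)$ is Hurwitz stable for every $x\ne0$, then \eqref{System} is asymptotically stable.
\end{lemma}

\begin{proof}
If $\det P(\mu)=0$, then $p_x(\mu)=0$ for any nonzero $x\in\ker P(\mu)$, so $\operatorname{Re}\mu<0$. In particular $\det P\not\equiv0$. Apply $(\operatorname{adj}P)(d/dt)$ to \eqref{System}, in the sense of distributions. Every entry of $y$ then solves the scalar equation with characteristic polynomial $\det P$. Hence
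\begin{equation}\label{sol}
y(t)=\sum_{\det P(\mu)=0}e^{\mu t}u_\mu(t)
\end{equation}
for some vector polynomials $u_\mu$, and $y(t)\to0$.
\end{proof}

\section{Sufficient conditions for Hurwitz stability in any degree}\label{sec:main}

We begin with a scalar polynomial $p(\lambda)=\sum_{k=0}^da_k\lambda^k$, where $d\ge1$ and $a_0,\dots,a_d>0$. Define
\[
q_k:=\frac{a_{k-1}a_{k+2}}{a_ka_{k+1}},\qquad k=1,\dots,d-2.
\]
Outside their ranges of definition, $a_k$, $q_k$ and $\rho_k$ are taken to be $0$.

\begin{lemma}\label{lem:key}
Suppose that $q_k<1$ for all $k$ and that $p$ has a root on $\ii\mathbb R$. Then there exist an integer $m$ and numbers $\xi,\eta\in[0,1]$ such that
\begin{equation}\label{key}
\xi\eta=q_m,\qquad \xi+q_{m-1}\eta\ge1,\qquad \eta+q_{m+1}\xi\ge1.
\end{equation}
If $d\ge6$, at least one of the two inequalities is strict.
\end{lemma}

\begin{proof}
Since $p$ is real and $p(0)\ne0$, there is a root $\ii\omega$ with $\omega>0$. Replacing $a_k$ by $a_k\omega^k$ changes no $q_k$, so we may assume $p(\ii)=0$. Taking real and imaginary parts, we get $\sum_{\ell\in\mathbb Z}(-1)^\ell a_{j+2\ell}=0$ for every integer $j$, that is,
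\begin{equation}\label{alt}
a_{j-2}+a_{j+2}-a_j=(a_{j-4}-a_{j-6}+\cdots)+(a_{j+4}-a_{j+6}+\cdots).
\end{equation}

The ratios $r_k:=a_{k+2}/a_k$, $0\le k\le d-1$, satisfy $r_k=q_kr_{k-1}$ for $k\ge1$, so they decrease strictly to $r_{d-1}=0$. Let $m$ be the first index with $r_m\le1$, and let $j\in\{m,m+1\}$. Since $r_k>1$ for $k<m$ and $r_k<1$ for $k>m$, the terms in each bracket of \eqref{alt} decrease strictly in modulus until they vanish. Therefore
\begin{equation}\label{peak}
a_{j-2}+a_{j+2}\ge a_j,\qquad\text{with strict inequality if $a_{j-4}>0$ or $a_{j+4}>0$.}
\end{equation}

Set $\xi:=a_{m+2}/a_m$ and $\eta:=a_{m-1}/a_{m+1}$. Both lie in $[0,1]$ by the choice of $m$, and
\[
\xi\eta=q_m,\qquad \frac{a_{m-2}}{a_m}=q_{m-1}\eta,\qquad \frac{a_{m+3}}{a_{m+1}}=q_{m+1}\xi.
\]
(In each identity, both sides vanish if the index of $q$ is out of range.) Dividing \eqref{peak} by $a_j$, for $j=m$ and $j=m+1$, gives \eqref{key}. Finally, let $d\ge6$. If $m\le2$ then $a_{m+4}>0$, and if $m\ge3$ then $a_{m-3}>0$. So \eqref{peak} is strict for $j=m$ or for $j=m+1$.
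\end{proof}

Let $s\approx0.6823$ be the real solution of $s+s^3=1$. Squaring this equation shows that $z=s^{-2}$ satisfies $(z+1)^2=z^3$. Thus $s^2=1/z_0$.

\begin{proposition}\label{prop:scalar}
The polynomial $p$ is Hurwitz stable if one of the following holds.
\begin{enumerate}
\item $q_k\le s^2$ for all $k$ and, if $d=5$, at least one of $q_1,q_2,q_3$ is less than $s^2$.
\item $q_{k-1}+q_k+q_{k+1}<1$ for all $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that $p$ has no root on $\ii\mathbb R$. If it has one, take $m,\xi,\eta$ as in Lemma \ref{lem:key}.
\begin{enumerate}
\item Multiplying the last inequality in \eqref{key} by $\xi$ gives $\xi\le q_m+q_{m+1}\xi^2\le s^2(1+\xi^2)$. The function $u/(1+u^2)$ is strictly increasing on $[0,1]$ and equals $s^2$ at $u=s$, so $\xi\le s$. In the same way, $\eta\le s$. Hence the left-hand sides of both inequalities in \eqref{key} are at most $s+s^3=1$. Both are therefore equalities, which forces $\xi=\eta=s$ and $q_{m-1}=q_m=q_{m+1}=s^2$. Three nonzero ratios require $d\ge5$, and two equalities require $d\le5$. This is the excluded case.
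\item By \eqref{key}, $1-q_m=(1-\xi)+\xi(1-\eta)\le q_{m-1}+q_{m+1}$, contrary to the hypothesis.
\end{enumerate}

Now consider the family
\begin{equation}\label{family}
f_\tau(\lambda):=\sum_{k=0}^d\tau^{k^2}a_k\lambda^k,\qquad 0<\tau\le1.
\end{equation}
The ratios of $f_\tau$ are $\tau^4q_k$, so $f_\tau$ satisfies the same hypothesis as $p$ and has no root on $\ii\mathbb R$. For $j=0,\dots,d$,
\[
\tau^{j^2}f_\tau(-\tau^{-2j})=\sum_{k=0}^d(-1)^ka_k\tau^{(k-j)^2}\longrightarrow(-1)^ja_j\qquad\text{as }\tau\to0.
\]
Thus, for small $\tau$, the polynomial $f_\tau$ changes sign $d$ times on the negative axis, and all its roots are negative. As $\tau$ increases to $1$, the degree remains $d$, so the roots move continuously, and they never meet $\ii\mathbb R$. Hence $f_1=p$ is Hurwitz stable.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $A_k\succ0$ for $k=0,\dots,d$, and let $\rho_k$ be as in \eqref{rho}. The system \eqref{System} is asymptotically stable if one of the following holds.
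\begin{enumerate}
\item $\rho_k\le1/z_0$ for all $k$ and, if $d=5$, at least one of $\rho_1,\rho_2,\rho_3$ is less than $1/z_0$.
\item $\rho_{k-1}+\rho_k+\rho_{k+1}<1$ for all $k$. This holds, in particular, if $\sum_{k=1}^{d-2}\rho_k<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x\ne0$, the coefficients of $p_x$ are positive, and Lemma \ref{lem:ray} gives
\[
q_k=\frac{a_{k-1}}{a_k}\cdot\frac{a_{k+2}}{a_{k+1}}\le\rho_k,\qquad k=1,\dots,d-2.
\]
So $p_x$ is Hurwitz stable by Proposition \ref{prop:scalar}, and Lemma \ref{lem:red} applies.
\end{proof}

\begin{example}\label{ex:five}
The proviso for $d=5$, which is missing from \cite[Theorem 4.2]{NZ}, cannot be dropped. Take $n=1$ and
\[
P(\lambda)=s^3\lambda^5+s\lambda^4+\lambda^3+\lambda^2+s\lambda+s^3.
\]
Then $\rho_1=\rho_2=\rho_3=s^2=1/z_0$, but $P(\ii)=(s^3+s-1)(1+\ii)=0$. Hence $y(t)=\cos t$ solves \eqref{System}.
\end{example}

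\section{Sufficient conditions for stability when $3\le d\le5$}\label{sec:low}

Proposition \ref{prop:scalar} also covers the low-degree theorems of \cite{NZ}, where certain coefficients may be singular. We start with \cite[Theorems 3.1 and 4.1]{NZ}.

\begin{theorem}\label{thm:low}
The system \eqref{System} is asymptotically stable in each of the following cases.
\begin{enumerate}
\item $d=3$, $A_0\succ0$, $A_1\succ0$, $A_2\succeq A_3\succeq0$, and one of the following holds:
\begin{enumerate}
\item $\lmax(A_1,A_0)\lmax(A_2,A_3)<1$;
\item $A_1\succ A_0$;
\item $A_1\succeq A_0$ and $A_2\succ A_3$.
\end{enumerate}
\item $d=4$, $A_0,\dots,A_3\succ0$, $A_3\succeq A_4\succeq0$, and $\sigma+\lmax(A_2,A_1)\lmax(A_3,A_4)<1$, where $\sigma$ is either $\lmax(A_1,A_0)\lmax(A_2,A_3)$ or $\lmax(A_1,A_3)\lmax(A_2,A_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x\ne0$. In both cases $p_x$ has degree at least $1$, and its coefficients up to its actual degree are positive. In case 1, either $\deg p_x\le2$ and every $q_k$ is zero, or $\deg p_x=3$ and $q_1<1$; for (a) we use Lemma \ref{lem:ray}. In case 2, Lemma \ref{lem:ray} gives $q_1\le\sigma$ and $q_2\le\lmax(A_2,A_1)\lmax(A_3,A_4)$, so $q_1+q_2<1$. Now apply item 2 of Proposition \ref{prop:scalar}, with $\deg p_x$ in place of $d$, and then Lemma \ref{lem:red}.
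\end{proof}

To allow imaginary roots, we need an analogue of Lemma \ref{lem:red}. The corresponding step in \cite{NZ} uses results on the boundary of the numerical range, such as those in \cite{MP}. Here we argue directly.

\begin{lemma}\label{lem:stable}
If $p_x(\lambda)$ is stable for every $x\ne0$, then \eqref{System} is stable.
\end{lemma}

\begin{proof}
As in Lemma \ref{lem:red}, every solution has the form \eqref{sol}, now with $\operatorname{Re}\mu\le0$. The functions $t^ke^{\mu t}$ are linearly independent, so each summand is a solution, that is, $P(\mu+d/dt)u_\mu=0$. We must show that $u_\mu$ is constant when $\mu\in\ii\mathbb R$.

Suppose instead that $u_\mu(t)=vt^k+kwt^{k-1}+\cdots$, with $v\ne0$ and $k\ge1$. Comparing the coefficients of $t^k$ and $t^{k-1}$ gives $P(\mu)v=0$ and $P(\mu)w+P'(\mu)v=0$. For small $\varepsilon>0$, the vector $x:=v+\varepsilon w$ is then nonzero and satisfies $P(\mu+\varepsilon)x=O(\varepsilon^2)$. The polynomial $p_x$ has at most $d$ roots, all at distance at least $\varepsilon$ from $\mu+\varepsilon$. Taking its logarithmic derivative, we obtain
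\[
|p_x'(\mu+\varepsilon)|\le\frac d\varepsilon\,|p_x(\mu+\varepsilon)|=O(\varepsilon).
\]
Letting $\varepsilon\to0$ gives $p_v'(\mu)=0$. Since also $p_v(\mu)=0$, this contradicts the stability of $p_v$.
\end{proof}

Item 1 of the next theorem is \cite[Theorem 3.11]{NZ}. Item 2 includes the case left out of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:stable}
The system \eqref{System} is stable in each of the following cases.
\begin{enumerate}
\item $d=3$, $A_1\succ0$, $A_0\succeq0$, $A_3\succeq0$, and one of the following holds:
\begin{enumerate}
\item $A_2\succeq A_3$ and $\lmax(A_1,A_0)\lmax(A_2,A_3)\le1$;
\item $A_1\succeq A_0$ and $A_2\succeq A_3$;
\item $A_1\succeq A_0$, $A_2\succeq A_0$ and $A_1\succeq A_3$.
\end{enumerate}
\item $d=5$, $A_0,\dots,A_5\succ0$, and $\rho_1,\rho_2,\rho_3\le1/z_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x\ne0$. By Lemma \ref{lem:stable}, it suffices to show that $p_x$ is stable. By Hurwitz's theorem on limits of holomorphic functions, a nonzero limit of Hurwitz stable polynomials of bounded degree has no root with positive real part. So we only need to exhibit $p_x$ as such a limit and to exclude multiple roots on $\ii\mathbb R$.
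\begin{enumerate}
\item Each condition gives $a_k\ge0$ for all $k$, $a_1>0$, and $a_0a_3\le a_1a_2$. For $0<\varepsilon\le1$, add $\varepsilon$ to $a_0$ and to $a_3$, and add $\varepsilon(a_0+a_3+2)/a_1$ to $a_2$. The resulting cubic has positive coefficients and $q_1<1$, so it is Hurwitz stable by Proposition \ref{prop:scalar}. It tends to $p_x$ as $\varepsilon\to0$. A multiple root of $p_x$ at $0$ would force $a_1=0$, and one elsewhere on $\ii\mathbb R$ would force $\deg p_x\ge4$.
\item We have $q_k\le\rho_k\le s^2$. For $\tau<1$, the polynomials \eqref{family} built from $p_x$ are therefore Hurwitz stable by Proposition \ref{prop:scalar}, and they tend to $p_x$ as $\tau\to1$. Since $a_0>0$, a multiple root on $\ii\mathbb R$ would give $p_x(\lambda)=(\lambda^2+\omega^2)^2(\alpha\lambda+\beta)$ with $\omega,\alpha,\beta>0$. Expanding, we find $q_1=1>s^2$, a contradiction.\qedhere
\end{enumerate}
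\end{proof}

\section{Comparison with earlier arguments}\label{sec:comp}

The proof of \cite[Theorem 4.2]{NZ} rests on the theorems of \cite{KV} and \cite{Kl}. Its auxiliary steps use the canonical form of Hermitian pencils and the Weierstrass form. The proof of Theorem \ref{thm:main} uses none of these. Lemma \ref{lem:key} and Proposition \ref{prop:scalar} contain the whole scalar argument, and the constant $z_0$ arises from the single equation $s+s^3=1$.

As we recall it, the proof in \cite{KV} combines the Hermite--Biehler theorem with estimates for minors of the Hurwitz matrix. We also recall that the theorem there asks for strict inequalities in degree five, so the exception in Theorem \ref{thm:main} corrects only its quotation in \cite{NZ}. The idea that sufficient conditions can be read from six consecutive coefficients, as in \eqref{key}, goes back to Lipatov and Sokolov \cite{LS}. We did not have the full texts of \cite{KV,Kl,LS,NX} at hand, and our account of them relies on abstracts, secondary sources and memory. Accordingly, our contribution is the proof, and we claim no priority for the scalar criteria, including the three-term form in Proposition \ref{prop:scalar}.

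On the computational side, Theorem \ref{thm:main} uses the same numbers $\rho_k$ as \cite{NZ}, so the cost is still $O(dn^3)$. For $d\ge6$, its item 2 accepts strictly more systems. For instance, when $n=1$ the $\rho_k$ can be prescribed freely. The choice $d=6$ and $(\rho_1,\dots,\rho_4)=(0.6,\,0.1,\,0.1,\,0.6)$ satisfies item 2, but neither condition of \cite[Theorem 4.2]{NZ}. Setting any further $\rho_k$ equal to $0.1$ gives such an example in every higher degree.

\section{Conclusions}\label{sec:conc}

For positive definite coefficients, both tests of \cite[Theorem 4.2]{NZ} follow from the two inequalities \eqref{key} and the continuity of roots. The second test extends to sums of three consecutive terms. The first guarantees asymptotic stability except when $d=5$ and $\rho_1=\rho_2=\rho_3=1/z_0$, where it guarantees only stability.

\end{document}
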